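# The Covering Rate of Recursive Pareto Front Tracing

Claude

*Autonomous unpublished manuscript*

## Abstract

PESA-EPO approximates the Pareto front (PF) of $m$ objectives by recursively averaging $m$ rays and tracing the PF from each of them to the Exact Pareto Optimal (EPO) solution on the new ray. We determine how quickly its output fills the PF when every trace is ideal. Hausdorff error $\varepsilon$ takes $\varepsilon^{-(1/4+o(1))m^2\ln m}$ traces, whereas a lattice needs only $O(\varepsilon^{-(m-1)})$ rays. If only the endpoints are kept, then for all sufficiently large $m$ the error at depth $k$ has exact order $\rho^k$, where $\rho>0$ solves $m\rho^{m-1}=1+\rho+\dots+\rho^{m-2}$. Tracing therefore halves the exponent as $m\to\infty$. For inverted generational distance (IGD), the exponent has order $m\ln m$ with or without tracing. Pruning the recursion recovers the lattice bound up to a logarithm.

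## 1 Introduction

In a posteriori multi-criteria decision-making (MCDM), a decision maker chooses from a precomputed approximation of the PF. A hole in this approximation is a set of trade-offs that she is never offered. [Mahapatra and Rajan (2021)](https://arxiv.org/abs/2108.00597) build such approximations with PESA-EPO. It combines their EPO Search, which follows the PF towards a prescribed ray, with recursive ray sampling taken from the Pattern Efficient Set Algorithm (PESA) of Stanojević and Glover (2020).

Their convergence analysis concerns a single trace, and the recursion is evaluated empirically with two and three objectives. We ask: *if every trace is perfect, at what rate does the recursion cover the PF, and how much of that rate is due to tracing?*

The usual argument for subdivision schemes does not apply. The recursion never splits an edge, so its largest cell diameter never decreases. A point in a long, thin cell may have to be approximated from a different branch, and the fastest branches are rare. Our contributions are as follows.

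1. For every $m\ge3$ we bound the Hausdorff error and the IGD from both sides. Accuracy $\varepsilon$ takes $\varepsilon^{-\Theta(m^2\ln m)}$ and $\varepsilon^{-\Theta(m\ln m)}$ traces, respectively (Theorem 1).
2. For all sufficiently large $m$ we find the Hausdorff error of the endpoints up to a constant factor (Theorem 2). The holes at the corners of the PF are as large as any others.
3. We show that keeping the traces asymptotically doubles the decay rate, and we find their exact rate for three objectives (Theorem 3).
4. We show that the loss comes from expanding all branches to the same depth (Corollary 2).

Section 2 gives the model and related work. Section 3 analyzes the recursion, §4 states the covering rates, and §5 concludes. Proofs are in the Appendix.

## 2 Background and Related Work

### 2.1 PESA-EPO

Let $m\ge3$. Write $|\cdot|$ for the $\ell_1$ norm and $\mathcal S^n=\{x\in\mathbb R^n_+:|x|=1\}$. We identify a ray in objective space with its point in $\mathcal S^m$.

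PESA-EPO (Mahapatra and Rajan 2021, Algorithm 3) maintains $m$ rays, whose convex hull we call a *cell*. It traces from each ray to their average. It then recurses, to a fixed depth $k$, on the $m$ cells obtained by substituting the average for one ray. The number of traces is $N\asymp m^k$.

**Assumption 1 (Ideal tracing).** Every ray meets the PF, and the resulting map from $\mathcal S^m$ to the PF is bi-Lipschitz. The initial rays are $e_1,\dots,e_m$. Each trace outputs the PF points on the segment of rays from its start to its target.

The spherical front of DTLZ2 has the first property. Other linearly independent initial rays give the same results on the simplex they span. Segments are what the anchor fields of EPO Search prescribe: the balancing anchor lies in the span of the current and target rays, and the descending anchor is radial. We do not model deviations from these fields.

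Let $V_k$ be the set of vertices of the cells of depth at most $k$, and let $E_k$ be the union of the traces. PESA-EPO returns $E_k$, while solving one scalarized problem per sampled ray returns $V_k$. Up to constant factors, the Hausdorff error and IGD on the PF equal
$$h(Z)=\max_{p\in\mathcal S^m}\operatorname{dist}(p,Z),\qquad \operatorname{IGD}(Z)=\mathbb E\operatorname{dist}(p,Z),$$
where the expectation is over uniform $p\in\mathcal S^m$.

### 2.2 Ray Sampling and Iterated Subdivision

The simplex lattice of Das and Dennis (1998) attains error $O(N^{-1/(m-1)})$ with $N$ points, which is optimal by volume. Recent methods steer the weights to equalize coverage of the PF (Jiang, Huang and Chen 2026; Jiang, Sattigeri and Chen 2026). They do not use the present recursion.

For $m=3$ our cells form the "Bary partition" of Beaver and Garrity (2004), who code it by matrix products. Butler and Graham (2010) study related triangle partitions. For the different, six-piece barycentric subdivision, typical triangles become flat (Bárány, Beardon and Carne 1996; Diaconis and Miclo 2011).

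The closest covering result we know is due to Tinarrage (2026). He proves sharp one-step bounds for centroid insertion and applies them to iterated Delaunay refinement, where the triangulation is recomputed. PESA-EPO keeps its old edges, and we know of no earlier covering rate for it.

Lemma 2 uses a second-moment computation in the spirit of Diaconis and Miclo (2011), applied to exterior powers as is standard for random matrix products (Bougerol and Lacroix 1985). Rule (1) below is a rescaled form of the fully subtractive algorithm (Schweiger 2000).

## 3 Analysis of the Recursion

The constants $c,C$, and those in $O(\cdot)$ and $\asymp$, may depend on $m$ and on fixed parameters. They never depend on the depth, accuracy or target point. Terms $o(\cdot)$ refer to $m\to\infty$. Volumes are normalized so that $\mathcal S^n$ has volume 1. Throughout, $\delta\in(0,1]$ and $L=\ln(1/\delta)$.

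### 3.1 Words and Weights

For $n\le m$ and $j\in[n]$, let $A_j$ be the $n\times n$ identity with column $j$ replaced by $\mathbf 1/m$. The divisor is $m$ for every $n$.

For a word $w=j_1\cdots j_k$, put $M_w=A_{j_1}\cdots A_{j_k}$. Let $X_w$ be $M_w$ with its columns normalized to sum to 1, and let the *cell* $\sigma_w\subseteq\mathcal S^n$ be their convex hull. The cells of each depth tile $\mathcal S^n$. The case $n=m$ is PESA-EPO. The case $n<m$ describes it while $m-n$ vertices are held fixed.

The *weights* of $y\in\sigma_w$ are $\nu=M_w^{-1}y\ge0$. Appending the letter $j$, a *move*, changes them by
$$\nu_j\mapsto m\nu_j,\qquad \nu_i\mapsto\nu_i-\nu_j\quad(i\ne j).\tag{1}$$

Suppose that only letters from $J\subsetneq[n]$ are used. Then $\nu_J$ evolves by itself, under the rule for $|J|$ columns. A move at $j$ raises its *mass* $|\nu_J|$ by $(m-|J|)\nu_j$, which multiplies the mass by at most $m$. Hence
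$$\text{each weight outside }J\text{ decreases, in total, by at most the final mass of }\nu_J.\tag{2}$$

For $n<m$, define $\gamma_n>0$ by
$$e^{\gamma_n}+e^{2\gamma_n}+\dots+e^{n\gamma_n}=m.$$
It decreases with $n$. With $s=m-n$, the inequalities $x\le e^x-1\le xe^x$ give
$$\frac{n(n+1)}{2s}\le\frac1{\gamma_n}\le e^{2s/(n+1)}\,\frac{n(n+1)}{2s}.\tag{3}$$
In particular, $1/\gamma_{m-1}\sim m^2/2$ and $1/\gamma_{m-2}\sim m^2/4$.

**Lemma 1 (Cyclic moves are fastest).** Let $w$ have length $k$, let $d_1,\dots,d_n$ be the column sums of $M_w$, and let $D=\sum_i d_i$.

(a) $D/m\le d_i\le1$ for all $i$.

(b) If $n<m$, there is a positive *profile* $b\in\mathcal S^n$ such that, for the cyclic word $w=12\cdots n12\cdots$, the vector $M_w^{-1}b$ is $e^{\gamma_nk}$ times a permutation of $b$. For this word, $d_i=O(e^{-\gamma_nk})$.

(c) If $n<m$, every word satisfies $d_i\ge e^{-\gamma_nk}/m$.

### 3.2 Flattening by Random Moves

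Call a matrix *$q$-flat* if its entries are $O(1)$ and it is within $O(\delta)$ of a matrix of rank at most $q$.

**Lemma 2 (Flattening).** Let $1\le q<n\le m$, let $G\subseteq\mathcal S^n$ have volume $\mu>0$, and let
$$k\ge \frac mq\ln\frac1\mu+2mL.$$
Then at least three quarters of $G$ lies in depth-$k$ cells for which $X_w$ is $q$-flat. For $q=1$ these cells have diameter $O(\delta)$. Moreover, for every $k$, the depth-$k$ cell of a uniform point has expected diameter $O(e^{-k/(2m)})$.

Random moves alone lose a factor of about two in the rate. To recover it, we use them only to prepare the weights for long runs of cyclic moves.

### 3.3 Steering in a Flat Cell

In a flat cell, the weights can be changed in most directions while barely moving the point they represent. For nonzero $\nu\ge0$, put $\Pi(\nu)=\prod_i(\nu_i/|\nu|)$.

**Lemma 3 (Alignment).** Fix $a\ge0$ and $2\le n\le m$. Let $T$ be $q$-flat with $n$ columns, and let $y\in\mathcal S^n$ satisfy $\Pi(y)\ge c\delta^a$. There are a word $w$ of length at most $m(a+q+2)L+O(1)$ and a point $y'\in\sigma_w$ such that:

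(a) $Tx=Ty+O(\delta)$ for all $x\in\sigma_w$;

(b) $\Pi(M_u^{-1}y')\ge c'\delta^{a+q+1}$ for every prefix $u$ of $w$.

**Lemma 4 (Steering).** Let $q+4\le n\le m$, let $T$ be $q$-flat with $n$ columns, and let $y\in\mathcal S^n$. Put $\eta=\max\{\delta,\,1-\max_iy_i\}$.

(a) $Tx=Ty+O(\delta)$ holds on the whole of some cell of depth at most
$$\frac{\ln(\eta/\delta)}{\gamma_{n-2}}+\frac{\ln(1/\eta)}{\gamma_{n-1}}+m(q+3)^3L+O(1).$$

(b) It holds at some point of an edge of a cell of depth at most $L/\gamma_{n-2}+m(q+3)^3L+O(1)$.

Set $q_m=\lceil m^{1/4}\rceil$ and $\kappa_m=m^2/q_m+2m+m(q_m+3)^3$. Then $\kappa_m$ is at most an absolute constant times $m^{7/4}$.

**Corollary 1.** Let $m$ be large, $n\in\{m-1,m\}$ and $y\in\mathcal S^n$. Some cell of depth at most $(1/\gamma_{n-1}+\kappa_m)L+O(1)$ lies within $O(\delta)$ of $y$. Some cell of depth at most $(1/\gamma_{n-2}+\kappa_m)L+O(1)$ has an edge passing within $O(\delta)$ of $y$.

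### 3.4 Targets Close to a Vertex

An exact rate requires removing $\kappa_m$. Lemma 4 leaves enough slack to absorb it unless the target has nearly all its weight on one vertex. In that case we charge the overhead only to the angular accuracy around the vertex. Below, $\varepsilon>0$ is sufficiently small.

**Lemma 5 (Corners).** Let $m$ be large, and let $y\in\mathcal S^m$ satisfy $\eta:=1-\max_iy_i\in[\varepsilon,\sqrt\varepsilon]$. Some cell of depth at most
$$\frac{\ln(1/\eta)}{\gamma_{m-1}}+0.31m^2\ln\frac\eta\varepsilon+O(1)$$
lies within $O(\varepsilon)$ of $y$.

We must also pay for the moves that created the vertex. The next lemma bounds their number.

**Lemma 6 (Typical targets).** Let $n=m$, and let $B$ be the set of points of $\mathcal S^m$ within $\varepsilon$ of some $p\in\mathcal S^m$. For at least three quarters of the points $y\in B$, the following holds for every $t\ge1$. In the depth-$t$ cell of $y$, the newest vertex has weight at most
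$$1-c\,t^{-2}\min\{1,\ \varepsilon m^{t/(m-1)}\}.$$

## 4 Covering Rates for A Posteriori MCDM

**Theorem 1 (Any number of objectives).** For all $m\ge3$ and $k\ge1$,
$$c\,e^{-\gamma_{m-1}k}\le h(V_k)\le C\,e^{-k/(m(m+1))},$$
$$c\,e^{-\gamma_{m-2}k}\le h(E_k)\le C\,e^{-2k/(m(m+3))},$$
$$c\,e^{-4k/(m-2)}\le\operatorname{IGD}(E_k)\le\operatorname{IGD}(V_k)\le C\,e^{-k/(2m)}.$$
The lower bounds for $E_k$ hold even if we trace between all pairs of points of $V_k$.

With ten objectives, for example, (3) shows that Hausdorff error $\varepsilon$ takes at least $c\varepsilon^{-41}$ traces, or $c\varepsilon^{-103}$ endpoints. A lattice needs $O(\varepsilon^{-9})$ points.

**Theorem 2 (Exact rate of the endpoints).** There is an $m_0$ such that, for every $m\ge m_0$,
$$h(V_k)\asymp\rho^k,$$
where $\rho=e^{-\gamma_{m-1}}$ is the positive root of $m\rho^{m-1}=1+\rho+\dots+\rho^{m-2}$.

**Theorem 3 (Rate of the traces).** For all large $m$,
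$$c\,e^{-\gamma_{m-2}k}\le h(E_k)\le C\exp\Big(-\frac{k}{1/\gamma_{m-2}+\kappa_m}\Big).$$
For $m=3$, we have $h(E_k)\asymp3^{-k/2}$.

Since $N\asymp m^k$, Hausdorff error $\varepsilon$ takes $\varepsilon^{-(1/2+o(1))m^2\ln m}$ solves without tracing and $\varepsilon^{-(1/4+o(1))m^2\ln m}$ with it. For $m=3$ the traces have error of order $N^{-1/2}$, while their endpoints have error at least $c((1+\sqrt{13})/6)^k\ge c'N^{-0.241}$.

**Corollary 2 (Pruning).** For every $m\ge3$, a subtree of the recursion with $O(\varepsilon^{-(m-1)}\ln(1/\varepsilon))$ nodes has Hausdorff error at most $\varepsilon$. It does not depend on the objectives.

## 5 Conclusion

Fixed-depth centroid recursion covers the PF, but its Hausdorff exponent is larger than a lattice's by a factor of order $m\ln m$. Tracing removes the obstruction at the corners, and a similar one along the edges remains. The gain is a factor tending to two in the exponent. Much more is gained by changing which cells are expanded.

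**Future Directions.** We expect Theorem 2 to hold for all $m\ge3$, but have proved it only for large $m$. The exact rate of the traces for $m\ge4$ and the leading constant in the IGD exponent remain open. Our constants depend on $m$, so the results concern increasing depth and do not predict the performance of shallow runs.

## Appendix: Proofs of Lemmas and Theorems

When $\delta$ is bounded away from zero, the empty word satisfies Lemmas 3 and 4 and Corollary 1. We therefore take $\delta$ small in their proofs. We ignore the null set of cell boundaries when choosing random points.

### A.1 Cyclic and Random Moves

**Proof of Lemma 1.** (a) Initially $d_i=1\ge D/m$. A move replaces $d_j$ by $D/m\le d_j$. So $D$ does not increase, the inequalities persist, and the new entry is a smallest one.

(b) Let $\theta=e^{\gamma_n}$ and take $b_i\propto1+\theta+\dots+\theta^{i-1}$. Then
$$b_{i+1}-b_1=\theta b_i,\qquad mb_1=\theta b_n.\tag{4}$$
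By (1), $A_1^{-1}b=\theta(b_n,b_1,\dots,b_{n-1})$, and the first claim follows by iteration. Taking coordinate sums gives $\langle d,b'\rangle=\theta^{-k}$ for a permutation $b'$ of $b$, which proves the second.

(c) Let $\Phi(d)$ be the minimum of $\langle d,b'\rangle$ over permutations $b'$ of $b$. After a move at $j$, the new vector $d'$ has a smallest entry at $j$. So $\Phi(d')$ is attained at some $b'$ with $b'_j=b_n$. By (4), $\theta A_jb'$ is a permutation of $b$. Hence
$$\Phi(d')=\langle d,A_jb'\rangle\ge\Phi(d)/\theta.$$
Initially $\Phi=1$. After $k$ moves, $D\ge\Phi\ge\theta^{-k}$, and (a) finishes the proof. ∎

**Proof of Lemma 2.** Follow the cells of a uniform point. Let $x_1,\dots,x_n$ be the current normalized columns and put $\pi_j=d_j/D\ge1/m$. The next vertex is $g=\sum_j\pi_jx_j$. It replaces $x_j$ with probability $\pi_j$, the volume fraction of that child.

Write $x_I=\bigwedge_{i\in I}x_i$ and, using Euclidean norms,
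$$W=\sum_{|I|=q+1}\|x_I\|^2.$$
The expected decrease of $W$ in one move is
$$\sum_{|I|=q}\sum_{j\notin I}\pi_j\big(\|x_j\wedge x_I\|^2-\|g\wedge x_I\|^2\big).$$
The corresponding terms with $j\in I$ are nonpositive. Including them turns the inner sum into a variance. With $\bar x=\frac1n\sum_jx_j$, the decrease is therefore at least
$$\sum_{I,j}\pi_j\|(x_j-g)\wedge x_I\|^2\ \ge\ \frac1m\sum_{I,j}\|(x_j-\bar x)\wedge x_I\|^2
=\frac1m\Big((q+1)W-n\sum_{|I|=q}\|\bar x\wedge x_I\|^2\Big).$$

Each coordinate of $x_{i_0}\wedge\dots\wedge x_{i_q}$, as a function of the indices, is an alternating form on $\mathbb R^n$. Contracting it with the unit vector $\mathbf1/\sqrt n$ does not increase its norm. Thus $n\sum_I\|\bar x\wedge x_I\|^2\le W$, and the expected decrease is at least $qW/m$. At depth $k$,
$$\mathbb EW\le Ce^{-qk/m}.$$

For $k$ as in the statement, Markov's inequality gives $W=O(\delta^{2q})$ outside a set of volume $\mu/4$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $X_w$. Then $W$ is the $(q+1)$-st elementary symmetric function of their squares. Also $s_1\ge1$, since $X_w$ is stochastic. So $s_{q+1}^{2q}\le W$, which proves flatness.

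For $q=1$, contracting $x_i\wedge x_j$ with $\mathbf1$ gives $x_j-x_i$. The diameter is therefore $O(\sqrt W)$, which proves the remaining claims. ∎

### A.2 Steering

**Proof of Lemma 3.** Let $y_{i_0}$ be a largest coordinate of $y$, and put
$$K=\Big\{z:\ \textstyle\sum_iz_i=0,\ \ |z_i|\le y_i/n\text{ for }i\ne i_0\Big\}.$$
This set is convex and symmetric, $y+K\subseteq\mathcal S^n$, and $\operatorname{vol}K\ge c\Pi(y)$.

Let $T'=T+O(\delta)$ have rank at most $q$. Partition $T'K$ into $O(\delta^{-q})$ pieces of diameter at most $\delta$. The preimage $K'\subseteq K$ of one piece has volume at least $c\delta^{a+q}$. Fix $z_0\in K'$ and set $G=y+(K'-z_0)/2$. Then $G\subseteq\mathcal S^n$, its volume is $\mu\ge c\delta^{a+q}$, and $Tx=Ty+O(\delta)$ on $G$.

Apply Lemma 2 with rank 1 and $k=\lceil m\ln(1/\mu)+2mL\rceil$. Three quarters of $G$ lies in depth-$k$ cells of diameter $O(\delta)$. Each such cell meeting $G$ satisfies (a).

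At any fixed depth, the barycentric coordinates of a uniform point of $\mathcal S^n$ in its cell are uniform on $\mathcal S^n$. By Lemma 1(a), they agree with its normalized weights up to factors of $m$. The function $\Pi^{-\alpha}$ is integrable for every $\alpha<1$. Take $\alpha=(a+q+\frac12)/(a+q+1)$.

By Markov's inequality, the points whose weights have $\Pi<\delta^{a+q+1}$ at some depth up to $k$ have volume $O(L\delta^{a+q+1/2})$. This is less than $\mu/4$ for small $\delta$. Choose $y'\in G$ outside both exceptional sets. ∎

**Proof of Lemma 4.** *Preparation.* Keep a largest coordinate of $y$ fixed. Apply Carathéodory's theorem to the other columns of the rank-$q$ approximation of $T$. This concentrates the remaining mass on at most $q+1$ coordinates, and changes $Ty$ by $O(\delta)$. Add $\delta$ to every coordinate, and relabel the result as $\lambda_1\ge\dots\ge\lambda_n$. With $R=q+2$,
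$$T\lambda=Ty+O(\delta),\qquad\lambda_1\asymp1,\qquad\lambda_2\asymp\eta,\qquad\lambda_i=\delta\quad(i>R).$$
Append a row of ones to $T$. It is now $(R-1)$-flat, and the first relation still holds.

We build the word in stages $s=R,R-1,\dots,0$. Let $M$ be the product so far and $\nu\ge0$ a current weight vector. Stage $s$ uses only letters from $J=\{s+1,\dots,n\}$. At its start, with $\Lambda=|\nu_J|$, we maintain:

- **(I1)** $TM\nu=Ty+O(\delta)$;
- **(I2)** $\big(1-\frac{R-s}{2R}\big)\lambda_i\le\nu_i\le\lambda_i$ for $i\le s+1$;
- **(I3)** $\Lambda=O(\lambda_{s+1})$ and $\Pi(\nu_J)\ge c\delta^{(R-s)R}$.

These hold initially with $M$ the identity and $\nu=\lambda$.

*Stage $s\ge1$.* Put $\tau=\lambda_s/(2R)$. If $\Lambda\ge\tau$, make no moves. In this case $\Lambda\asymp\lambda_s$ by (I3).

Otherwise, apply Lemma 3 to $\nu_J/\Lambda$ and the columns of $TM$ indexed by $J$. These columns form an $(R-1)$-flat matrix, since $M$ has column sums at most 1. We obtain a word $w$ over $J$ and a point $y'$.

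We may replace $\nu_J$ by $\Lambda x$ for any $x\in\sigma_w$ while preserving (I1). By Lemma 1(a), the mass after following $w$ varies by at most a factor $m$ with the choice of $x$. Let $\Lambda'$ be this mass for $x=y'$.

- *If $\Lambda'>\tau/m$,* choose $x=y'$ and follow the longest prefix of $w$ that keeps the mass at most $\tau$. By Lemma 3(b), we then have $\Pi(\nu_J)\ge c\delta^{(R-s+1)R}$.
- *If $\Lambda'\le\tau/m$,* choose $x=M_wb/|M_wb|$, where $M_w$ and the profile $b$ are taken in dimension $|J|$. After $w$, the vector $\nu_J$ is proportional to $b$ and has mass in $[\Lambda,\tau]$. Make cyclic moves for as long as the mass stays at most $\tau$. By Lemma 1(b), we then have $\Pi(\nu_J)\ge c$. Since $\Lambda\ge\lambda_{s+1}/2$, the number of cyclic moves is at most
$$\ln(\lambda_s/\lambda_{s+1})/\gamma_{n-s}.\tag{5}$$

In both cases the final mass lies in $[\tau/m,\tau]$. By (2), each $\nu_i$ with $i\le s$ has lost at most $\tau\le\lambda_i/(2R)$. This gives (I2) for the next stage. Whether or not moves were made, we now have $|\nu_J|\asymp\lambda_s\asymp\nu_s$. Adding $s$ to $J$ thus changes $\Pi$ by a bounded factor, which gives (I3).

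*Stage 0.* Apply Lemma 3 to $TM$ and $\nu/|\nu|$, noting that $|\nu|\asymp1$, and follow the resulting word $w$. For $x\in\sigma_w$ we have $TMx=Ty/|\nu|+O(\delta)$. The row of ones gives $|Mx|=1/|\nu|+O(\delta)$. Therefore every point $Mx/|Mx|$ of the final cell is mapped to $Ty+O(\delta)$.

*Length.* The words from Lemma 3 have total length at most
$$\sum_{s=0}^Rm\big((R-s)R+R+1\big)L+O(1)\le m(R+1)^3L+O(1).$$
Since $\gamma_{n-s}\ge\gamma_{n-2}$ for $s\ge2$, the terms (5) sum to at most
$$\frac{\ln(\lambda_2/\delta)}{\gamma_{n-2}}+\frac{\ln(\lambda_1/\lambda_2)}{\gamma_{n-1}}.$$
This proves (a).

For (b), we must avoid the cyclic moves of stage 1. They occur only in its second case. There, choose $x$ to be a vertex of $\sigma_w$ instead, follow $w$, and stop. The mass is at most $m\Lambda'\le\tau$, so the weight at index 1 stays nonnegative. Only one other weight is nonzero. Thus $M\nu/|M\nu|$ lies on an edge, and (I1) gives the claim. ∎

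**Proof of Corollary 1.** The points of $\mathcal S^n$ within $\delta$ of $y$ have volume at least $c\delta^{n-1}$. By Lemma 2, one of them, $y'$, lies in a cell $\sigma_w$ of depth at most $(m^2/q_m+2m)L+O(1)$ for which $X_w$ is $q_m$-flat.

The matrix $T=M_w/D$ is also $q_m$-flat. By Lemma 1(a), $|Tx|\ge1/m$ on $\mathcal S^n$. Apply Lemma 4 to $T$ and the normalized weights of $y'$. The map $x\mapsto Tx/|Tx|$ sends each cell $\sigma_u$ to $\sigma_{wu}$, and edges to edges. Both claims follow, using $\gamma_{n-2}>\gamma_{n-1}$ for the first. ∎

### A.3 Targets Close to a Vertex

**Proof of Lemma 5.** Assume $y_1=1-\eta$. Put $J=\{2,\dots,m\}$ and $\delta=\varepsilon/\eta\ge\sqrt\varepsilon$.

Apply Corollary 1 with $n=m-1$ to $y_J/\eta$. For large $m$, (3) gives a word $u$ over $J$, of length at most $0.3m^2\ln(1/\delta)+O(1)$, whose cell lies within $O(\delta)$ of $y_J/\eta$. Replace $y_J$ by $\eta M_ub/|M_ub|$. This moves $y$ by $O(\varepsilon)$.

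After $u$, the weights on $J$ are proportional to $b$. Their mass is at least $\eta$. By Lemma 1(c) and (3), it is at most
$$C\eta\,\delta^{-0.3m^2\gamma_{m-1}}\le C\eta\,\delta^{-0.7}\le C\varepsilon^{0.15}<\tfrac12.$$
Make cyclic moves on $J$ while the mass stays at most $1/2$. There are at most $\ln(1/\eta)/\gamma_{m-1}$ of them. The full weight vector $\nu$ sums to 1, so all its entries are now at least $c$.

The current vertices are $v_1=e_1$ and $v_i=e_1+d_i(x_i-e_1)$ for $i\in J$. Here $d_i$ and $x_i$ are the column sums and normalized columns of the $J\times J$ block, with $x_i$ padded by a zero. From $\sum_{i\in J}\nu_id_i=\eta$ we get $d_i=O(\eta)$. The $x_i$ lie in $\sigma_u$, so they are within $O(\delta)$ of one another.

Hence the matrix with columns $(v_i-e_1)/\eta$ is 1-flat. Apply Lemma 3 to it and $\nu$, with $a=0$. After at most $3m\ln(1/\delta)+O(1)$ further moves, the cell lies within $O(\eta\delta)=O(\varepsilon)$ of $y$. For large $m$, $3m\le0.01m^2$. ∎

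**Proof of Lemma 6.** Fix $t\ge0$ and put $\ell_t=\min\{1,\varepsilon m^{t/(m-1)}\}$. For $w$ of length $t$, the restriction of $M_w$ to the sum-zero hyperplane has determinant $m^{-t}$. So this hyperplane contains a vector $e$ with $|e|=1$ and $|M_we|\le Cm^{-t/(m-1)}$.

Let $c_0$ be a small constant and $0<z\le c_0\ell_t$. Consider
$$Z_w=\{y\in B\cap\sigma_w:\ |M_w^{-1}y-\mathbf1/m|<z\}.$$
Its translates by $3zi\,M_we$, for integers $0\le i\le c_0\ell_t/z$, are disjoint. For small $c_0$ they lie in $\sigma_w$ and within $2\varepsilon$ of $p$.

The $2\varepsilon$-neighbourhood of $p$ has volume $O(\operatorname{vol}B)$. Summing over $w$, the sets $Z_w$ therefore occupy a fraction $O(z/\ell_t)$ of $B$. Take $z=z_t=c_1\ell_t/(t+1)^2$ with $c_1$ small, and sum over $t$. The excluded fraction is at most $1/4$.

Let $\nu$ be the depth-$t$ weights of a remaining point. By (1), its next move is at a smallest coordinate, and the new vertex receives weight $m\min_i\nu_i$. Finally,
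$$1-m\min_i\nu_i\ \ge\ \sum_i(1/m-\nu_i)^+=\tfrac12|\nu-\mathbf1/m|\ \ge\ z_t/2.$$
Shifting $t$ by one gives the statement. ∎

### A.4 Covering Rates

**Proof of Theorem 1.** *Lower bounds.* For $s\in\{1,2\}$, define the *height* $H(x)=\sum_{i>s}x_i$. We claim that every $v\in V_k\setminus\{e_1,\dots,e_s\}$ has
$$H(v)\ge\zeta:=c\,e^{-\gamma_{m-s}k}.$$

Follow the word that creates $v$, and track the least positive height of a current vertex. Consider a period of $t$ moves during which exactly $s'\ge1$ of $e_1,\dots,e_s$ remain. The other heights evolve by the $(m-s')$-column rule, which is linear with nonnegative coefficients. By Lemma 1(c), their minimum is multiplied by at least $e^{-\gamma_{m-s'}t}/m\ge e^{-\gamma_{m-s}t}/m$.

A move that removes one of $e_1,\dots,e_s$ loses at most a further factor $m$, and there are at most two such moves. Once none remains, the minimum cannot decrease. This proves the claim.

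For $s=1$, a point of height $\zeta/2$ is at distance at least $\zeta/2$ from $V_k$.

For $s=2$, consider the points $y$ with $y_1,y_2\ge1/3$ and $H(y)\in[\zeta/20,\zeta/10]$. They have volume at least $c\zeta^{m-2}$. Each is at distance at least $\zeta/20$ from every segment between points of $V_k$:

- The segment $[e_1,e_2]$ has height 0.
- A segment with neither endpoint in $\{e_1,e_2\}$ has height at least $\zeta$.
- A point $(1-t)e_1+tv$ with $H(v)\ge\zeta$ has second coordinate at most $1/5$ if $t\le1/5$, and height at least $\zeta/5$ otherwise. Segments from $e_2$ are symmetric.

Thus $h(E_k)\ge c\zeta$ and $\operatorname{IGD}(E_k)\ge c\zeta^{m-1}$. By (3), $(m-1)\gamma_{m-2}\le4/(m-2)$.

*Untraced edges.* Every edge of a cell is either a trace or an original edge $[e_i,e_j]$. Let $E_k^+$ be $E_k$ together with the original edges.

Make $k$ cyclic moves on the letters other than $i,j$. By Lemma 1(b), the last vertex $v$ is within $O(e^{-\gamma_{m-2}k})$ of $[e_i,e_j]$. Every point of that edge is then equally close to the traces $[e_i,v]\cup[v,e_j]$. The lower bound above also applies to $E_k^+$, so
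$$h(E_k)\asymp h(E_k^+).\tag{6}$$

*Upper bounds.* Apply Lemma 2 with $n=m$ to the $\delta$-neighbourhood of any point, for which $\mu\ge c\delta^{m-1}$.

With $q=1$, this neighbourhood meets a cell of diameter $O(\delta)$ at depth $m(m+1)L+O(1)$.

With $q=2$, it meets a cell at depth $\frac12m(m+3)L+O(1)$ whose vertices are within $O(\delta)$ of a two-dimensional linear subspace. They have coordinate sum 1, so they are within $O(\delta)$ of a line. The whole cell is then within $O(\delta)$ of the edge joining its two extreme vertices along that line.

Solving for $\delta$ and using (6) gives both Hausdorff bounds. The IGD bounds follow from $V_k\subseteq E_k$ and the expected diameter in Lemma 2. ∎

**Proof of Theorem 2.** The lower bound is in Theorem 1. Fix $p\in\mathcal S^m$ and a small $\varepsilon$, and put $L=\ln(1/\varepsilon)$. It suffices to find a vertex within $O(\varepsilon)$ of $p$ at depth at most $L/\gamma_{m-1}+O(1)$.

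Choose $y$ within $\varepsilon$ of $p$ satisfying both Lemma 6 and Lemma 2, the latter with $q=q_m$ and $\delta=\varepsilon$. Its cell at some depth $k_1\le(m^2/q_m+2m)L+O(1)$ then has a $q_m$-flat matrix. Let $\eta_t$ be one minus the largest weight of $y$ at depth $t$.

*Case 1: $\eta_{k_1}>\sqrt\varepsilon$.* Apply Lemma 4(a) to that matrix and the weights of $y$. Its bound decreases with $\eta$, so the total depth is at most
$$\Big(\frac1{2\gamma_{m-2}}+\frac1{2\gamma_{m-1}}+\kappa_m\Big)L+O(1).$$
The coefficient is $(3/8+o(1))m^2$, which is below $1/\gamma_{m-1}$ for large $m$.

*Case 2: $\eta_{k_1}\le\sqrt\varepsilon$.* Let $t$ be the first depth with $\eta:=\eta_t\le\sqrt\varepsilon$.

Suppose $t\ge1$. Weights of old vertices only decrease, so the largest weight belongs to the newest vertex. Lemma 6 gives
$$\eta\ge c\,t^{-2}\min\{1,\varepsilon m^{t/(m-1)}\}.$$
Since $t=O(L)$, we have $ct^{-2}>\sqrt\varepsilon$ for small $\varepsilon$. The minimum must therefore be its second term. As $\ln m/(m-1)>1/m$, it follows that $\eta\ge c'\varepsilon e^{t/m}$. So, including the case $t=0$,
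$$t\le m\max\{0,\ln(\eta/\varepsilon)\}+O(1).$$

If $\eta<\varepsilon$, a vertex of depth $O(1)$ is within $2\varepsilon$ of $y$. Otherwise, apply Lemma 5 to the weights of $y$ in its depth-$t$ cell. The matrix of this cell is stochastic, so it does not increase $\ell_1$ distances. We obtain a vertex within $O(\varepsilon)$ of $y$ at depth at most
$$\frac{\ln(1/\eta)}{\gamma_{m-1}}+(0.31m^2+m)\ln\frac\eta\varepsilon+O(1)\ \le\ \frac L{\gamma_{m-1}}+O(1),$$
because $0.31m^2+m\le1/\gamma_{m-1}$ for large $m$. ∎

**Proof of Theorem 3.** For large $m$, the lower bound is in Theorem 1. The upper bound follows from the second claim of Corollary 1, with $n=m$, and (6).

For $m=3$, every depth-$k$ triangle has normalized area $3^{-k}$, hence inradius $O(3^{-k/2})$. With (6), this gives the upper bound.

For the lower bound, follow the word $123123\cdots$. Its successive vertices satisfy $3v_{t+3}=v_{t+2}+v_{t+1}+v_t$. The characteristic polynomial is $(z-1)(3z^2+2z+1)$, and its two nonreal roots have modulus $3^{-1/2}$. The depth-$k$ triangle therefore has perimeter $O(3^{-k/2})$, and so inradius at least $c3^{-k/2}$. No trace in $E_k$ enters its interior. ∎

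**Proof of Corollary 2.** Take an $\varepsilon/2$-net of $\mathcal S^m$ with $O(\varepsilon^{-(m-1)})$ points. By Theorem 1, each net point is within $\varepsilon/2$ of a vertex of depth at most $m(m+1)\ln(1/\varepsilon)+O(1)$. Keep one branch leading to each of these vertices. ∎
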